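\documentclass{article}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newcommand{\sZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Det}{Det}

\newtheorem{thm}{Theorem}
\newtheorem{mres}{Main Result}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Hazard Rules, Polar Points and the Sufficiency of\\ Randomized Stopping Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent who stops a Markov process can randomize continually, at a state-dependent hazard rate, or just once, by drawing a stopping region. We ask when a single lottery over regions reproduces the stopped law of a hazard rule from every starting point. For a transient (for example, discounted) process in duality which satisfies Hunt's hypothesis, we prove that such a lottery exists if and only if the hazard is carried by the points which the process can hit. It may then be taken to be a determinantal point process. If instead all points are polar, no non-trivial mixture of regions and hazard rules reproduces a hazard rule. For an undiscounted diffusion in natural scale on a bounded interval, the thresholds which the lottery selects are necessarily those of Hall's Skorokhod embedding.
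\end{abstract}

\begin{center}
\line(1,0){440}
\end{center}

\section{Introduction and main results}

Let $X=(X_t)_{t\ge0}$ be a time-homogeneous strong Markov process with state space $E$, and consider two ways of stopping it at random. Under a \emph{hazard rule} the agent stops in $[t,t+dt)$ with probability $dL_t$, where $L$ is a continuous additive functional, such as $\int_0^t q(X_s)ds$ or a local time. Under a \emph{lottery} she draws a set $A\subseteq E$, independently of $X$ and of its starting point, and stops on first entry to $A$. The \emph{kernel} $K$ of a rule records the law $K(x,\cdot)$ of the stopped process for each starting point $x$. Two rules are \emph{equivalent} if they have the same kernel. Our problem is to decide when a hazard rule is equivalent to a lottery.

Henderson, Hobson and Zeng~\cite{HHZ} prove that, for a one-dimensional diffusion with a fixed starting point, every stopped law can be obtained by drawing a pair of thresholds. They use the embedding of Hall~\cite{Hall}, and they contrast this form of randomization with the node-by-node randomization of He et al~\cite{HHOZ}, of which hazard rules are the continuous analogue. For a transient Markov process with a fixed initial law the corresponding result is due to Fitzsimmons~\cite{Fitz}, following Mokobodzki~\cite{Moko} and Heath~\cite{Heath}. In all these results the lottery is chosen to suit the initial law.

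Kuhn's theorem for stopping times (see Shmaya and Solan~\cite{ShmayaSolan}) does write a hazard rule as a mixture from all starting points at once. However, the pure rules in that mixture stop when $L$ reaches a given level, and so depend on the whole past. We seek a Kuhn theorem in which the pure rules are Markov. It turns out that everything depends on whether $X$ hits points. Recall that a point is \emph{polar} if, wherever $X$ starts, it is almost surely not visited at any positive time.

\begin{mres}[See Theorems~\ref{thm:exist} and~\ref{thm:iff} below]
Suppose $X$ is transient and in duality, and satisfies Hunt's hypothesis (Assumptions~\ref{ass:dual} and~\ref{ass:hunt}). A hazard rule is equivalent to a lottery if and only if its hazard is carried by the non-polar points. In that case one such lottery is a determinantal point process, whose correlation kernel is a density of the kernel of the rule itself.
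\end{mres}

The assumptions hold for every discounted symmetric standard process with resolvent densities. Neither symmetry nor continuity of paths is required. The construction of the lottery does not use Hunt's hypothesis, but an example shows that the converse can fail without it.

\begin{cor}
Suppose $X$ is transient and in duality, and has no polar points. Let the value of a rule be $H(K)$, for an arbitrary function $H$ of its kernel. Then every value attained by a hazard rule is attained by a lottery.
\end{cor}

This covers objectives which involve many starting points, such as the worst case over an unknown initial state. When points cannot be hit the picture is the opposite one. By a \emph{population} we mean a mixture of rules, each of which may have both a stopping region and a hazard.

\begin{mres}[See Theorem~\ref{thm:rigid} below]
Suppose Assumptions~\ref{ass:dual} and~\ref{ass:hunt} hold and every point is polar. If a population is equivalent to a hazard rule, then almost all of its members follow that very rule.
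\end{mres}

Returning to the setting of \cite{HHZ}, we find that Hall's embedding is singled out among all the randomized threshold embeddings.

\begin{mres}[See Theorem~\ref{thm:hall} below]
Let $X$ be an undiscounted regular diffusion in natural scale, run until it leaves a bounded interval. Every hazard rule is equivalent to a lottery. In any such lottery, and for every $x$, the two thresholds which surround $x$ have the law prescribed by Hall's embedding.
\end{mres}

The point process in Main Result 1 has been studied in special cases. For a finite chain it is the set of roots of a random spanning forest, see Le Jan~\cite{LeJan} and Avena and Gaudilli\`ere~\cite{AG}. For a diffusion on the line it is studied by Lupu~\cite{Lupu}, and the Brownian example goes back to Macchi~\cite{Macchi}. For a finite symmetric chain with constant hazard, the equivalence is a reformulation of a matrix identity of Mutn\'y et al~\cite[Theorem 1]{MDK}. Our construction rests on the classical formulae of Fredholm~\cite{Fredholm}. To our knowledge the equivalence for general processes, its converse, and the characterization of Hall's embedding are new.

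These results bear on what can be learned from observed behavior, a question raised in \cite{HHZ}. Suppose an experimenter assigns starting points at random and records where each subject stops. Dispersion in the outcomes might come from randomization by identical subjects, or from differences between subjects who never randomize. Under our assumptions, if the process hits points then the law of such data can never establish the first explanation against the second. If points are polar, the two explanations always give different laws.

\section{Problem specification and some potential theory}

We follow the terminology of Blumenthal and Getoor~\cite{BG}. Let $X$ be a standard process, with Borel transition function, on a locally compact separable metric space $(E,d)$. Its lifetime is $\zeta$, and $X_t$ is a cemetery point for $\zeta\le t\le\infty$. Functions vanish at the cemetery. We write $\Prob_x$ for the joint law of $X$, started at $x$, and of any randomization in use. Set $Uf(x)=\E_x\int_0^\zeta f(X_t)dt$, and for a Borel set $C$ set
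\[ D_C=\inf\{t\ge0:X_t\in C\},\qquad T_C=\inf\{t>0:X_t\in C\}. \]
We write $D_y$ and $T_y$ when $C=\{y\}$. The set $C$ is polar if $\Prob_x(T_C<\infty)=0$ for all $x$, and thin if $\Prob_x(T_C=0)=0$ for all $x$. It is semipolar if it is contained in a countable union of thin sets. Let $E_0$ be the set of polar points and let $E_1=E\setminus E_0$.

\begin{ass}[Transience and duality]\label{ass:dual}
There is a Borel function $\rho>0$ with $U\rho\le1$. Further, $X$ is in duality with a standard process $\hat X$ relative to a $\sigma$-finite measure $m$, in the sense of \cite[VI.1]{BG}. In particular, there is a Green function $u$ with $U(x,dy)=u(x,y)m(dy)$ and $\hat U(y,dx)=u(x,y)m(dx)$.
\end{ass}

\begin{ass}[Hunt's hypothesis on $E_0$]\label{ass:hunt}
Every semipolar Borel subset of $E_0$ is polar.
\end{ass}

Assumption~\ref{ass:dual} is in force throughout Sections 2--4, and Assumption~\ref{ass:hunt} is used only where stated. Discounting is included by killing the process at a constant rate, and then transience is automatic. Assumption~\ref{ass:hunt} is vacuous if there are no polar points. It also holds if $X$ is symmetric, or satisfies the sector condition (Silverstein~\cite{Silverstein}).

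Under Assumption~\ref{ass:dual} excessive functions are Borel. So is the fine closure $C^*=\{z:\Prob_z(D_C=0)=1\}$ of a Borel set $C$. Almost surely $D_{C^*}=D_C$, and $X_{D_C}\in C^*$ when $D_C<\infty$. By quasi-left-continuity, $\{T_y<\infty\}$ is almost surely the event that $y$ lies in the closure of $X([s,t])$ for some rationals $0<s<t<\zeta$. Hence $\Prob_x(T_y<\infty)$ is jointly Borel in $(x,y)$. It is excessive in $x$, so $E_1=\{y:\int\Prob_x(T_y<\infty)m(dx)>0\}$, and this set is Borel.

For an additive functional $N$ let $U_Nf(x)=\E_x\int f(X_t)dN_t$. We use three classical facts about dual processes.
\begin{itemize}
\item[(D1)] For every Borel set $C$ and all $x,y\in E$, $\E_x[u(X_{T_C},y)]=\hat\E_y[u(x,\hat X_{\hat T_C})]$. This is Hunt's switching identity \cite[VI.1.16]{BG}.
\item[(D2)] For every Borel set $C$, the set $\{y\in C:\hat\Prob_y(\hat T_C=0)<1\}$ is semipolar for $X$ \cite[II.3.3 and VI.1.19]{BG}.
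\item[(D3)] If $U_N1$ is bounded and $N$ has no jump in common with $X$, there is a $\sigma$-finite measure $\mu_N$ with $U_N(x,dy)=u(x,y)\mu_N(dy)$ for all $x$. See Revuz~\cite{Revuz} and Getoor and Sharpe~\cite{GS}.
\end{itemize}

A \emph{hazard} is a continuous additive functional $L$ which is finite on $[0,\zeta)$. Given the path, the \emph{marks} of $L$ are the points of a Poisson process on $[0,\zeta)$ with intensity $dL_t$. The hazard rule stops at the first mark $\tau_L$, and its kernel is $K_L(x,B)=\Prob_x(X_{\tau_L}\in B)$. Counting the marks in order gives
\begin{equation}\label{eq:series}
U_L=\sum_{n\ge1}K_L^n=K_L+K_LU_L .
\end{equation}
We say $L$ is \emph{carried by} $E_1$ if $U_L(x,E_0)=0$ for all $x$. By \eqref{eq:series}, this holds if and only if $K_L(x,E_0)=0$ for all $x$. Also, by telescoping the series,
\begin{equation}\label{eq:fL}
f_L:=U\rho-K_LU\rho=\E_\cdot\int_0^\zeta e^{-L_t}\rho(X_t)dt\quad\mbox{satisfies}\quad f_L>0,\quad U_Lf_L\le1 .
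\end{equation}

A \emph{population} is a family $(A_\xi,L^\xi)_{0\le\xi\le1}$, where $\{(\xi,y):y\in A_\xi\}$ is Borel and $(L^\xi)$ is a jointly measurable family of hazards. The type $\xi$ is uniform and independent of $X$, and stopping occurs at $\tau=D_{A_\xi}\wedge\tau_{L^\xi}$. The kernel is $K(x,B)=\Prob_x(X_\tau\in B)$. A \emph{lottery} is a population in which every $L^\xi$ is zero. Its regions need not be closed. Note that if $f\ge0$ and $Uf$ is bounded then
\begin{equation}\label{eq:occ}
\E_x\int_0^\tau f(X_t)dt=Uf(x)-KUf(x).
\end{equation}
Thus equivalent rules have the same expected running costs, as well as the same stopped laws. Rules which combine a hazard with a region of compulsory stopping are reduced to hazard rules in Appendix~\ref{app:F}.

\section{Constructing a lottery when points are hit}

In this section $L$ is a hazard carried by $E_1$. Let $h(x,y)=\Prob_x(D_y<\infty)$.

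\begin{lem}\label{lem:rep}
There is a $\sigma$-finite measure $\lambda$ such that $U_L(x,dy)=h(x,y)\lambda(dy)$ for all $x$.
\end{lem}

\begin{proof}
Apply (D3) to $\int f_L(X_t)dL_t$ and divide by $f_L$. This gives $U_L(x,dy)=u(x,y)\mu(dy)$ for a $\sigma$-finite $\mu$, which we may restrict to $E_1$. By (D1) with $C=\{y\}$,
\[ \Prob_x(T_y<\infty)\,u(y,z)=u(x,y)\,\hat\Prob_z(\hat T_y<\infty). \]
We may decrease $\rho$ so that $\int\rho\,dm<\infty$. Integrate against $\rho(z)m(dz)$ and divide by $U\rho(y)\in(0,1]$. We obtain $\Prob_x(T_y<\infty)=c(y)u(x,y)$ for a finite Borel function $c$, which must be positive on $E_1$. Set $\lambda(dy)=\mu(dy)/c(y)$, so that $U_L(x,dy)=\Prob_x(T_y<\infty)\lambda(dy)$.

Finally, $\Prob_x(T_y<\infty)=h(x,y)$ unless $x=y$ and $\Prob_y(T_y=0)=0$. Such a point $y$ is visited at only countably many times. Since $L$ is continuous, $U_L(\cdot,\{y\})\equiv0$, and hence $\lambda(\{y\})=0$.
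\end{proof}

For any hazard $M$ define
\[ g_M(x,y)=h(x,y)-\int K_M(x,dz)h(z,y)=\Prob_x(X\mbox{ visits }y\mbox{, and does so only before }\tau_M). \]
Then $0\le g_M\le1$. By the strong Markov property, for any stopping time $S\le D_y$ of $X$,
\begin{equation}\label{eq:harm}
g_M(x,y)=\E_x[g_M(X_S,y);S<\tau_M].
\end{equation}
Write $g=g_L$. Applying \eqref{eq:series} and Lemma~\ref{lem:rep} on sets of finite $\lambda$-measure, we find
\begin{equation}\label{eq:Kg}
K_L(x,dy)=g(x,y)\lambda(dy).
\end{equation}

We begin by replacing only a part of the hazard. Fix a Borel set $B$ with $\lambda(B)<\infty$. Let $M=\int\one_{E\setminus B}(X_t)dL_t$ be the part which is kept, and write $w=g_M$. For bounded Borel functions $k,k'$ on $E^2$ set
\[ (k*k')(x,y)=\int_Bk(x,z)k'(z,y)\lambda(dz),\qquad k\binom{x_1\ldots x_n}{y_1\ldots y_n}=\det[k(x_i,y_j)]_{i,j\le n}, \]
\[ \Det(k)=1+\sum_{n\ge1}\frac1{n!}\int_{B^n}k\binom{y_1\ldots y_n}{y_1\ldots y_n}\lambda(dy_1)\cdots\lambda(dy_n). \]
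This series, and the similar ones below, converge absolutely by Hadamard's inequality. Fredholm's product formula~\cite{Fredholm} states that $\Det(k)\Det(k')=\Det(k+k'+k*k')$.

The first part of the next lemma is a version of a familiar property of potential matrices.

\begin{lem}\label{lem:cramer}
Let $A=\{y_1,\ldots,y_n\}$ consist of $n$ distinct points. Then $w\binom{y_1\ldots y_n}{y_1\ldots y_n}\ge0$, and for every $x$,
\begin{equation}\label{eq:cramer}
\Prob_x(D_A<\tau_M,\,X_{D_A}=y_1)\;w\binom{y_1\,y_2\ldots y_n}{y_1\,y_2\ldots y_n}=w\binom{x\;\,y_2\ldots y_n}{y_1\,y_2\ldots y_n}.
\end{equation}
\end{lem}

\begin{proof}
Let $W_{ij}=w(y_i,y_j)$, let $S_i=D_{A\setminus\{y_i\}}$, and let $Q_{ij}=\Prob_{y_i}(S_i<\tau_M,X_{S_i}=y_j)$. By \eqref{eq:harm}, $(QW)_{ik}=W_{ik}$ for $k\ne i$. Taking $S=D_y$ in \eqref{eq:harm} gives $w(\cdot,y)\le w(y,y)$, so $(QW)_{ii}\le W_{ii}$. Thus $(I-Q)W$ is diagonal with non-negative entries.

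The vector $v_i=U\rho(y_i)$ is strictly positive, and $v_i-(Qv)_i\ge\E_{y_i}\int_0^{S_i}\rho(X_t)dt>0$. Hence $Q$ has spectral radius less than one, and $\det(I-Q)>0$. It follows that $\det W\ge0$.

Let $p_j=\Prob_x(D_A<\tau_M,X_{D_A}=y_j)$. By \eqref{eq:harm}, $w(x,y_k)=\sum_jp_jW_{jk}$ for each $k$. So replacing the first row of $W$ by $(w(x,y_k))_k$ multiplies the determinant by $p_1$.
\end{proof}

In particular $\Det(w)\ge1$. Define a random finite set $\Xi_B\subseteq B$ as follows. It is empty with probability $1/\Det(w)$, and for $n\ge1$ it is the set of entries of the tuple $(y_1,\ldots,y_n)\in B^n$ with weight
\[ \frac1{n!\,\Det(w)}\,w\binom{y_1\ldots y_n}{y_1\ldots y_n}\lambda(dy_1)\cdots\lambda(dy_n). \]
Tuples with a repeated entry have weight zero.

\begin{lem}\label{lem:finite}
For every $x\in E$ and every bounded Borel function $f$,
\begin{equation}\label{eq:partial}
\E_x[f(X_{D_{\Xi_B}});D_{\Xi_B}<\tau_M]=\int_Bf(y)K_L(x,dy).
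\end{equation}
Moreover, for every bounded Borel function $\varphi$ which vanishes outside $B$,
\begin{equation}\label{eq:gen}
\E\prod_{y\in\Xi_B}(1+\varphi(y))=1+\sum_{n\ge1}\frac1{n!}\int g\binom{y_1\ldots y_n}{y_1\ldots y_n}\prod_{i=1}^n\varphi(y_i)\lambda(dy_i).
\end{equation}
\end{lem}

\begin{proof}
The right side of \eqref{eq:cramer} vanishes if two of the $y_i$ coincide, since two columns are then equal. Hence, by \eqref{eq:cramer} and symmetry in the $y_i$, the left side of \eqref{eq:partial} is $\int_Bf(y)\tilde g(x,y)\lambda(dy)$, where
\[ \tilde g(x,y)=\frac1{\Det(w)}\sum_{n\ge0}\frac1{n!}\int_{B^n}w\binom{x\,z_1\ldots z_n}{y\,z_1\ldots z_n}\lambda(dz_1)\cdots\lambda(dz_n). \]
This bounded function is Fredholm's resolvent. Indeed, expansion along the first row gives
\[ w\binom{x\,z_1\ldots z_n}{y\,z_1\ldots z_n}=w(x,y)\,w\binom{z_1\ldots z_n}{z_1\ldots z_n}-\sum_{j=1}^nw(x,z_j)\,w\binom{z_j\;(z_i)_{i\ne j}}{y\;\;(z_i)_{i\ne j}}, \]
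and on integrating and summing we get $w=\tilde g+w*\tilde g$.

The marks of $M$ are those marks of $L$ at which $X$ is outside $B$. Conditioning on the first mark of $L$ gives $K_M=K_L\one_{E\setminus B}+K_L\one_BK_M$. Therefore, by \eqref{eq:Kg},
\[ w-g=K_Lh-K_Mh=K_L\one_B(h-K_Mh)=g*w . \]
Combining the two identities, $g*w=g*(\tilde g+w*\tilde g)=(g+g*w)*\tilde g=w*\tilde g$. Hence $\tilde g=g$ at every point of $E^2$, and \eqref{eq:partial} follows from \eqref{eq:Kg}.

Write $k\varphi$ for the function $k(x,y)\varphi(y)$. Since $g+w*g=w$, the product formula gives $\Det(w)\Det(g\varphi)=\Det(w(1+\varphi))$. The left side of \eqref{eq:gen} is $\Det(w(1+\varphi))/\Det(w)$ and the right side is $\Det(g\varphi)$.
\end{proof}

\begin{thm}\label{thm:exist}
Suppose Assumption~\ref{ass:dual} holds and the hazard $L$ is carried by the non-polar points. Then there is a determinantal point process $\Xi$ with correlation functions $\det[g(y_i,y_j)]$ relative to $\lambda$. If $\Xi$ is independent of $X$ then
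\[ \Prob_x(X_{D_\Xi}\in dy)=K_L(x,dy)\qquad\mbox{for every }x\in E . \]
\end{thm}

\begin{proof}
Choose Borel sets $B_n\uparrow E$ with $\lambda(B_n)<\infty$. The right side of \eqref{eq:gen} does not depend on $B$, and the left side determines the law of a random finite set. So $\Xi_{B_{n+1}}\cap B_n$ has the law of $\Xi_{B_n}$. Kolmogorov's extension theorem gives a random countable set $\Xi$ such that $\Xi\cap B_n$ has the law of $\Xi_{B_n}$ for every $n$. By \eqref{eq:gen} it has the stated correlation functions. It can be generated from one uniform variable, so it is a lottery.

Let $D_n=D_{\Xi\cap B_n}$ and $M^n=\int\one_{E\setminus B_n}(X_t)dL_t$. For bounded continuous $f$, \eqref{eq:partial} reads
\[ \E_x\big[f(X_{D_n})\exp(-M^n_{D_n});D_n<\infty\big]=\int_{B_n}f(y)K_L(x,dy). \]
We have $D_n\downarrow D_\Xi$. If $D_\Xi=\infty$ then every $D_n$ is infinite. Otherwise $D_k<\zeta$ for some $k$. In that case $f(X_{D_n})\to f(X_{D_\Xi})$ by right continuity, and for $n\ge k$ we have $M^n_{D_n}\le M^n_{D_k}$, which tends to zero since $L_{D_k}<\infty$. Bounded convergence gives $\E_xf(X_{D_\Xi})=K_Lf(x)$.
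\end{proof}

\section{Necessity of hitting points}

Given a population, let $\sZ$ be the set of times $t<\zeta$ such that $X_t\in A_\xi$ or $t$ is a mark of $L^\xi$. Put
\[ R_t=\inf(\sZ\cap[t,\infty)),\qquad Z_t=X_{R_t}. \]
Thus $Z_t$ is where the agent would stop if she began watching the path at time $t$. Call a time $s<\zeta$ a \emph{landing} if $s=R_t$ for some $t<s$; we may then take $t$ rational. It is a landing in $B$ if $X_s\in B$. Let $n(x,B)$ be the expected number of landings in $B$ under $\Prob_x$. If all the $A_\xi$ are empty, the landings are just the marks, and $n=\int_0^1U_{L^\xi}d\xi$.

The idea is that landings at polar points can be detected from the kernel alone. A hazard rule makes few of them, whereas a region which makes one must make infinitely many.

\begin{lem}\label{lem:count}
Consider two equivalent populations, with landing kernels $n_1$ and $n_2$, and suppose that all the regions of the second are empty. Then $n_1(x,B)\le n_2(x,B)$ for all $x$ and all Borel $B\subseteq E_0$.
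\end{lem}

\begin{proof}
Fix $\delta>0$ and set $\sigma_0=0$. For as long as $\sigma_k<\zeta$, let $V_k$ be the closed ball of radius $\delta$ about $X_{\sigma_k}$, and let $\sigma_{k+1}=\inf\{t>\sigma_k:X_t\notin V_k\}$. These times increase strictly. They do not accumulate before $\zeta$, since $X$ has left limits. For either population define
\[ I_k=\one\{R_{\sigma_k}<\sigma_{k+1},\ Z_{\sigma_{k+1}}\in B\setminus V_k\},\qquad \Sigma_\delta=\one_B(Z_0)+\sum_{k:\,\sigma_k<\zeta}I_k . \]
If $R_{\sigma_k}<\sigma_{k+1}$ then $Z_{\sigma_k}\in V_k$. If not, then $Z_{\sigma_k}=Z_{\sigma_{k+1}}$. In both cases
\[ I_k=\one_{B\setminus V_k}(Z_{\sigma_{k+1}})-\one_{B\setminus V_k}(Z_{\sigma_k}). \]
The $\sigma_k$ are stopping times of $X$ alone. So, if $K$ is the common kernel, the strong Markov property gives
\[ \E_x[I_k;\sigma_k<\zeta]=\E_x\big[K(X_{\sigma_{k+1}},B\setminus V_k)-K(X_{\sigma_k},B\setminus V_k);\sigma_k<\zeta\big]. \]
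Hence $\E_x\Sigma_\delta$ is the same for the two populations. In the second, the non-zero terms of $\Sigma_\delta$ correspond to distinct marks, namely $R_0$ and the $R_{\sigma_{k+1}}$, at which $X$ is in $B$. Therefore $\E_x\Sigma_\delta\le n_2(x,B)$. By Fatou's lemma it remains to show that, in the first population, the number of landings in $B$ is almost surely at most $\liminf_{j}\Sigma_{1/j}$.

A landing at $R_0$ is counted by the first term of $\Sigma_\delta$. Let $s>R_0$ be a landing in $B$. Choose a rational $t<s$ with $R_t=s$, and let $\gamma=\sup(\sZ\cap[0,t))=\sup(\sZ\cap[0,s))$. The points $X_\gamma$ and $X_{\gamma-}$ (where $X_{0-}=X_0$) are determined by $\xi$ and by the path and marks up to time $t$. By the Markov property at $t$, if either of them is polar then almost surely it is not visited after $t$. This holds for all rational $t$ at once, and $X_s$ is polar. So almost surely
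\[ \epsilon:=d(X_s,X_\gamma)\wedge d(X_s,X_{\gamma-})>0 . \]
Suppose $2\delta<\epsilon$, and let $k$ be the largest index for which $[\sigma_k,\sigma_{k+1})$ meets $\sZ\cap[0,s)$. Then $\sigma_k\le\gamma\le\sigma_{k+1}$, so $V_k$ contains $X_\gamma$ or $X_{\gamma-}$. It follows that $X_s\notin V_k$, and so $s\ge\sigma_{k+1}$. By the choice of $k$ we have $R_{\sigma_k}<\sigma_{k+1}$ and $R_{\sigma_{k+1}}=s$. Thus $I_k=1$, and distinct landings give distinct indices $k$. Any finite collection of landings in $B$ is therefore counted by $\Sigma_\delta$ once $\delta$ is small enough.
\end{proof}

\begin{prop}\label{prop:noregion}
Suppose Assumptions~\ref{ass:dual} and~\ref{ass:hunt} hold. If a population $(A_\xi,L^\xi)$ is equivalent to a hazard rule, then $\Prob_x(X_{D_{A_\xi}}\in E_0)=0$ for every $x$.
\end{prop}

\begin{proof}
Let $L$ be the hazard, and write $D=D_{A_\xi}$. If $z\in E_0$ then $K_L(z,\{z\})=0$, because $\tau_L>0$. By equivalence, $\Prob_z(D=0)=0$, where the probability includes the average over $\xi$. Time zero and the jump times of $X$ are exhausted by countably many stopping times which do not depend on $\xi$. Applying the strong Markov property at each of them, we see that almost surely on $\{X_D\in E_0\}$ we have $D>0$ and $X_{D-}=X_D$.

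Suppose that $\Prob_x(X_D\in E_0)>0$. Then $\Prob_x(X_D\in B)>0$ for $B=E_0\cap\{f_L>\epsilon\}$ and some $\epsilon>0$. By Lemma~\ref{lem:count} and \eqref{eq:fL}, $n(x,B)\le U_L(x,B)\le1/\epsilon$. By Fubini's theorem we may now fix a single type $\xi$, with region $A=A_\xi$, which has $\Prob_x$-almost surely finitely many landings in $B$, and for which
\[ G=\{D_A>0,\ X_{D_A-}=X_{D_A}\in B\}\quad\mbox{satisfies}\quad\Prob_x(G)>0 . \]
Let $\Lambda$ be the set of landings $s$ of the pure rule $D_A$ at which $X_{s-}=X_s\in B$. Marks do not accumulate before $\zeta$, so these are also landings of the rule $(A,L^\xi)$. Hence $\Lambda$ is $\Prob_x$-almost surely finite, and on $G$ it contains $D_A$.

The set $\Lambda$ is a countable union of graphs of stopping times, and shifting the path by $t$ turns it into $(\Lambda-t)\cap(0,\infty)$. Let $\psi(z)=\E_z[e^{-|\Lambda|}]$. Then $1-\psi$ is excessive, so $\psi$ is Borel. Define
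\[ N_t=\sum_{s\in\Lambda,\ s\le t}\psi(X_s),\qquad v(z)=\E_zN_\infty . \]
For each integer $j\ge0$, at most one element of $\Lambda$ is followed by exactly $j$ others. By the strong Markov property,
\[ v(z)=\E_z\sum_{s\in\Lambda}e^{-|\Lambda\cap(s,\infty)|}\le\sum_{j\ge0}e^{-j}<2 . \]
Thus $N$ is an additive functional to which (D3) applies. It is carried by $C=B\cap A^*$.

Since $\Lambda$ is $\Prob_x$-almost surely finite, $\psi(X_{D_A})>0$ almost surely on $G$. Also $T_C\ge D_{A^*}=D_A$. Therefore
\begin{equation}\label{eq:drop}
v(x)-\E_x[v(X_{T_C})]=\E_x[N_{T_C}]\ge\E_x[\psi(X_{D_A});G]>0 .
\end{equation}
On the other hand, let $C'=\{y\in C:\hat\Prob_y(\hat T_C=0)=1\}$. By (D2) and Assumption~\ref{ass:hunt}, $C\setminus C'$ is polar. So $N$ is carried by $C'$, and $v(z)=\int_{C'}u(z,y)\mu_N(dy)$ for all $z$. For $y\in C'$, (D1) gives $\E_x[u(X_{T_C},y)]=u(x,y)$. Hence $\E_x[v(X_{T_C})]=v(x)$, which contradicts \eqref{eq:drop}.
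\end{proof}

\begin{thm}\label{thm:iff}
Suppose Assumptions~\ref{ass:dual} and~\ref{ass:hunt} hold. The rule with hazard $L$ is equivalent to a lottery if and only if $L$ is carried by the non-polar points.
\end{thm}

\begin{proof}
One implication is Theorem~\ref{thm:exist}. Conversely, if the lottery $(A_\xi)$ is equivalent to the rule, then Proposition~\ref{prop:noregion} gives $K_L(x,E_0)=\Prob_x(X_{D_{A_\xi}}\in E_0)=0$ for all $x$.
\end{proof}

\begin{thm}\label{thm:rigid}
Suppose Assumptions~\ref{ass:dual} and~\ref{ass:hunt} hold and every point is polar. Suppose the population $(A_\xi,L^\xi)$ is equivalent to the rule with hazard $L$. Then for every $x$, $\Prob_x$-almost surely, $X$ never enters $A_\xi$ and $L^\xi=L$ on $[0,\zeta)$.
\end{thm}

\begin{proof}
The first assertion is Proposition~\ref{prop:noregion}. We may therefore replace each $A_\xi$ by the empty set without changing the kernel. Lemma~\ref{lem:count} now applies in both directions, and gives $U_{\bar L}=U_L$, where $\bar L=\int_0^1L^\xi d\xi$.

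By \eqref{eq:fL}, the functionals $\int f_L(X_t)d\bar L_t$ and $\int f_L(X_t)dL_t$ have the same bounded potential. The first is almost surely finite, and so it is continuous by dominated convergence. Their difference is a continuous martingale of finite variation, and hence zero. Since $f_L>0$ we have $\bar L=L$. By \eqref{eq:occ} with $f=\rho$,
\[ \E_x\int_0^\zeta\rho(X_t)\left\{\int_0^1e^{-L^\xi_t}d\xi-\exp\Big(-\int_0^1L^\xi_t\,d\xi\Big)\right\}dt=0 . \]
By strict convexity the term in braces is non-negative, and vanishes only if $L^\xi_t=L_t$ for almost every $\xi$. Fubini's theorem and continuity in $t$ complete the proof.
\end{proof}

\subsection{Examples}

\subsubsection{Stable processes and several assets}
Let $X$ be a discounted isotropic stable process of index $\alpha\in(0,2]$ in $\R^d$. It is symmetric and has resolvent densities, so both assumptions hold. If $d=1$ and $\alpha>1$ then no point is polar, and every hazard rule is equivalent to a lottery, even though $X$ may jump over the points of $\Xi$. In all other cases every point is polar, and no non-zero hazard rule is equivalent to a lottery.

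The negative conclusion also holds for two or more discounted geometric Brownian motions with non-singular covariance. After taking logarithms and a linear change of variables, these become a Brownian motion with constant drift $b$, which is symmetric relative to $e^{2b\cdot x}dx$.

\subsubsection{Calendar time as part of the state}
Let $X_t=(s+t,W_t)$, where $W$ is Brownian motion. Assumption~\ref{ass:dual} holds and every point is polar. Nevertheless, stopping at a constant rate $q$ is equivalent to the lottery $\Pi\times\R$, where $\Pi$ is a Poisson process of rate $q$ on $\R$. Here the lines $\{s\}\times\R$ are semipolar but not polar. Hence Assumption~\ref{ass:hunt} cannot be omitted from Theorems~\ref{thm:iff} and~\ref{thm:rigid}.

\section{Diffusions and a characterization of Hall's embedding}

Let $X$ be a regular diffusion in natural scale, without discounting, which is run until it leaves $I=(\ell,r)$. Suppose $\ell>-\infty$. The case $\ell=-\infty$, $r<\infty$ follows by reflection, and $I=\R$ is considered in Appendix~\ref{app:R}. Then $X$ is transient, is symmetric relative to its speed measure, has a Green function, and has no polar points.

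As in \cite{HHZ}, a path which is not stopped in $I$ is regarded as stopped at its limit, which is a finite endpoint. If $h_e(x)$ is the probability of converging to the endpoint $e$, a rule with kernel $K$ stops at $e$ with probability $h_e(x)-Kh_e(x)$. So equivalent rules have the same stopped laws on $\bar I$.

For any Borel set $A\subseteq I$ with closure $\bar A$ we have $D_A=D_{\bar A}$ almost surely. Seen from $x$, a lottery is therefore a randomized threshold rule, with thresholds
\[ a_x=\sup\big(\{\ell\}\cup(A\cap(\ell,x])\big),\qquad b_x=\inf\big(\{r\}\cup(A\cap[x,r))\big) \]
if $x\notin\bar A$. If $x\in\bar A$ we set $a_x=b_x=x$.

\begin{thm}\label{thm:hall}
In this setting every hazard rule is equivalent to a lottery. Fix $x\in I$, let $\nu$ be the stopped law of the rule from $x$, and let $c_\pm=\int(y-x)^\pm\nu(dy)$. Then $c_->0$. In every equivalent lottery, $\Prob(a_x=b_x=x)=\nu(\{x\})$, and for $a<x<b<\infty$,
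\begin{equation}\label{eq:hall}
\Prob(a_x\in da,\,b_x\in db)=\frac{b-a}{c_-}\,\nu(da)\nu(db),\qquad
\Prob(a_x\in da,\,b_x=\infty)=\Big(1-\frac{c_+}{c_-}\Big)\nu(da).
\end{equation}
\end{thm}

\begin{proof}
Existence follows from Theorem~\ref{thm:exist}. With positive probability the path reaches a given level in $(\ell,x)$ before $\tau_L$ and never returns to $x$, so $c_->0$. The lottery stops at $x$ exactly when $x\in\bar A$, which gives the atom.

For $a<x<b<\infty$ let $J(da,db)=\Prob(a_x\in da,b_x\in db)/(b-a)$ and $J_\infty(da)=\Prob(a_x\in da,b_x=\infty)$. Take a Borel set $B\subseteq[\ell,x)$ and start the process at $z\in[x,r)$. To stop in $B$ under the hazard rule it must first reach $x$, which has probability $p(z)=\Prob_z(D_x<\tau_L)$, and then the rule starts afresh. To stop in $B$ under the lottery we need $a_x\in B$ and $b_x>z$, and the path must leave $(a_x,b_x)$ at the lower end. Equivalence therefore gives
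\begin{equation}\label{eq:calls}
p(z)\nu(B)=\int(b-z)^+J(B,db)+J_\infty(B).
\end{equation}
If $r<\infty$ this also holds for $z\ge r$, with $p(z)=0$.

A finite function on $[x,\infty)$ of the form $z\mapsto\int_{(x,\infty)}(b-z)^+\gamma(db)+\gamma_\infty$ determines the measure $\gamma$, as its second derivative, and then the constant $\gamma_\infty$. The choice $B=[\ell,x)$ shows that $p$ has this form. So \eqref{eq:calls} yields $J(da,db)=\nu(da)\gamma(db)$ and $J_\infty(da)=\gamma_\infty\nu(da)$.

Now start at $x$. For $b>x$ we have $\nu(db)=\int_{a<x}(x-a)J(da,db)=c_-\gamma(db)$. Finally, $1=p(x)=c_+/c_-+\gamma_\infty$. These two identities give \eqref{eq:hall}.
\end{proof}

If $\nu$ has mean $x$, as it must when $I$ is bounded, then $c_+=c_-$ and \eqref{eq:hall} is Hall's embedding. Thus the Hall embeddings of all the laws $K_L(x,\cdot)$ fit together into one random set, and no other choice of threshold laws does. If the mean is less than $x$, the extension of Hall's embedding in \cite{HHZ} assigns the one-sided rules to the lowest quantiles of $\nu$. Formula \eqref{eq:hall} shows that consistency across starting points requires them to be spread in proportion to $\nu$ below $x$.

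For a bounded interval, each region in the lottery is optimal for an expected utility maximizer. Indeed, the utility function $y\mapsto y-\frac12\mathrm{dist}(y,A\cup\{\ell,r\})$ is continuous and strictly increasing. Its expected value from $x$ is at most $x$ under any rule, and $D_A$ attains $x$.

\section{Discussion}

Hazard rules arise naturally as the mixed Markov strategies of stopping games, see D\'ecamps et al~\cite{DGM}. In a related direction, Sokolov~\cite{Sokolov} reduces path-dependent stopping intensities to ones which depend on time and state. Our results concern a further reduction, in which all the randomness is moved to time zero and the rule which follows is still Markov. For a diffusion in natural scale on a bounded interval, they show that any hazard rule produces the same starting and stopping data as a population of expected utility maximizers, none of whom randomizes. This feature of single-asset models is lost with a second Brownian factor.

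The equivalence we study has limits. It matches stopped laws and expected occupation measures, but not in general the joint law of the stopping time and position, and the lottery depends on the discount rate. It is also exact equivalence. A hazard for three-dimensional Brownian motion can be approximated by a cloud of small obstacles (Rauch and Taylor~\cite{RT}), so Theorems~\ref{thm:iff} and~\ref{thm:rigid} do not by themselves give a test with uniform power.

We have not classified the hazard rules which are equivalent to lotteries when Assumption~\ref{ass:hunt} fails. Nor have we treated undiscounted recurrent processes, other than as described in the appendix.

\appendix
\section{Extensions}

\subsection{Rules with a region of compulsory stopping}\label{app:F}

Let $F$ be closed, let $X^F$ be $X$ killed at $D_F$, and let $L$ be a hazard for $X^F$. For the diffusions they consider, D\'ecamps et al~\cite[Theorem 1]{DGM} show that every Markov randomized stopping time has the form $D_F\wedge\tau_L$. We claim that this rule is equivalent to a lottery for $X$ if and only if $\tau_L$ is equivalent to a lottery for $X^F$. Theorems~\ref{thm:exist} and~\ref{thm:iff} then apply whenever $X^F$ satisfies their assumptions.

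Let $H_F$ be the kernel of $D_F$. If a rule stops no later than $D_F$, and $K'$ is its kernel for $X^F$, then its kernel for $X$ is $K'+H_F-K'H_F$. So if $A$ is a suitable lottery for $X^F$, then $A\cup F$ is one for $X$. Conversely, let $A$ be a suitable lottery for $X$. From $z\in F$ it stops at $z$, so $z\in A^*$ almost surely. By the strong Markov property $D_A\le D_F$ almost surely, and hence $A\setminus F$ is a suitable lottery for $X^F$.

\subsection{Recurrent diffusions on the line}\label{app:R}

Suppose $X$ is a regular diffusion in natural scale on $\R$ and $L$ is a hazard. An equivalent lottery still exists. Let $A_n$ be the closure of the lottery for the interval $(-n,n)$, together with $[-\infty,-n]\cup[n,\infty]$. The non-empty closed subsets of $[-\infty,\infty]$ form a compact metric space, so a subsequence of $(A_n)$ converges in law to a random closed set $A$.

Fix $x\in\R$ and a continuous function $f$ of compact support. For a closed set $C$ containing $\pm\infty$, the value $\E_xf(X_{D_C})$ is obtained by linear interpolation of $f$ between the nearest points of $C$ on either side of $x$, with the limiting value if either is infinite. This is continuous in $C$. Indeed, suppose $C_n\to C$. If $x\notin C$ then both nearest points converge. If $x\in C$ then the closer of the two tends to $x$, and the interpolated value tends to $f(x)$. Along the subsequence, therefore,
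\[ \E_xf(X_{D_A})=\lim_n\E_xf\big(X_{\tau_L\wedge D_{\{-n,n\}}}\big)=K_Lf(x). \]

As an example, let $X$ be Brownian motion stopped at a constant rate $q$, and put $k=\sqrt{2q}$. Then $K_L(x,dy)=\frac k2e^{-k|y-x|}dy$. Let $A$ consist of every second point of a Poisson process of rate $k$, the parity being chosen by a fair coin. This is Macchi's process. The gap $(a,b)$ which contains $x$ has density $\frac12k^3(b-a)e^{-k(b-a)}$. Multiplying by $(x-a)/(b-a)$ and integrating over $a<x$ gives $\frac k2e^{-k(b-x)}$, and the calculation below $x$ is symmetric. So this one lottery reproduces the exponential clock from every starting point.

\begin{thebibliography}{99}

\bibitem{AG} Avena L. and A. Gaudilli\`ere, 2013, Random spanning forests, Markov matrix spectra and well distributed points, arXiv:1310.1723.

\bibitem{BG} Blumenthal R.M. and R.K. Getoor, 1968, {\em Markov Processes and Potential Theory}, Academic Press, New York.

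\bibitem{DGM} D\'ecamps J.-P., F. Gensbittel and T. Mariotti, 2022, Mixed-strategy equilibria in the war of attrition under uncertainty, arXiv:2210.08848, version of October 2022.

\bibitem{Fitz} Fitzsimmons P.J., 1991, Skorokhod embedding by randomized hitting times, {\em Seminar on Stochastic Processes 1990}, Progr. Probab. 24, 183-191.

\bibitem{Fredholm} Fredholm I., 1903, Sur une classe d'\'equations fonctionnelles, {\em Acta Math.}, 27, 365-390.

\bibitem{GS} Getoor R.K. and M.J. Sharpe, 1984, Naturality, standardness, and weak duality for Markov processes, {\em Z. Wahrsch. Verw. Gebiete}, 67, 1-62.

\bibitem{Hall} Hall W.J., 1968, On the Skorokhod embedding theorem, {\em Technical Report 33}, Department of Statistics, Stanford University.

\bibitem{HHOZ} He X., S. Hu, J. Ob\l\'oj and X.Y. Zhou, 2017, Path-dependent and randomized strategies in Barberis' casino gambling model, {\em Operations Research}, 65, 97-103.

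\bibitem{Heath} Heath D., 1974, Skorokhod stopping via potential theory, {\em S\'em. de Prob. VIII}, 150-154.

\bibitem{HHZ} Henderson V., D. Hobson and M. Zeng, 2017, Optimal stopping and the sufficiency of randomized threshold strategies, arXiv:1708.01038.

\bibitem{LeJan} Le Jan Y., 2008, Markov paths, loops and fields, arXiv:0808.2303.

\bibitem{Lupu} Lupu T., 2013, Poisson ensembles of loops of one-dimensional diffusions, arXiv:1302.3773.

\bibitem{Macchi} Macchi O., 1975, The coincidence approach to stochastic point processes, {\em Adv. Appl. Prob.}, 7, 83-122.

\bibitem{Moko} Mokobodzki G., 1971, \'El\'ements extr\'emaux pour le balayage, {\em S\'eminaire Brelot-Choquet-Deny}, 13.

\bibitem{MDK} Mutn\'y M., M. Derezi\'nski and A. Krause, 2019, Convergence analysis of block coordinate algorithms with determinantal sampling, arXiv:1910.11561.

\bibitem{RT} Rauch J. and M. Taylor, 1975, Potential and scattering theory on wildly perturbed domains, {\em J. Funct. Anal.}, 18, 27-59.

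\bibitem{Revuz} Revuz D., 1970, Mesures associ\'ees aux fonctionnelles additives de Markov I, {\em Trans. Amer. Math. Soc.}, 148, 501-531.

\bibitem{ShmayaSolan} Shmaya E. and E. Solan, 2014, Equivalence between random stopping times in continuous time, arXiv:1403.7886.

\bibitem{Silverstein} Silverstein M.L., 1977, The sector condition implies that semipolar sets are quasi-polar, {\em Z. Wahrsch. Verw. Gebiete}, 41, 13-33.

\bibitem{Sokolov} Sokolov K., 2026, Markovization of randomized stopping times, arXiv:2609.24652.

\end{thebibliography}
\end{document}
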